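# The Exact Rate of Neural Collapse in Deep Regularized ResNets and Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Súkeník, Lampert and Mondelli proved that globally optimal ResNets and transformers with LayerNorm approach neural collapse as the depth $L$ grows. We determine how fast this happens, and what the optimal networks look like, when weight decay $\lambda$ acts on all parameters of the residual blocks. For ResNets, the optimal loss exceeds that of the unconstrained features model by
$$\frac{\lambda}{16}\,\frac{(\log L-\log\log L)^2}{L}+O\Big(\frac{\log L}{L}\Big).$$
Under a non-degeneracy condition, the main term is independent of the data, the width and the number of classes. The NC1 metric is exactly of order $\log L/L$. For overlapping classes we also identify the hidden layers. Almost every weight matrix is asymptotically $\frac{\log L}{4L}$ times the difference of the normalized between-class and within-class covariances, and both covariances have asymptotic rank one. For transformers of width $d$ that classify from a final token, the same loss expansion holds with $1/16$ replaced by $1/(4-2d^{-2})$.

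## 1 Introduction

Papyan, Han and Donoho [1] observed that trained classifiers arrange their last-layer features in a rigid pattern, called neural collapse (NC). Each class shrinks to a point (NC1), these points form a simplex equiangular tight frame, or ETF (NC2), and the classifier aligns with them (NC3). Most explanations use the unconstrained features model (UFM) [2], in which the features are free variables.

Súkeník, Lampert and Mondelli [5] connected this model to end-to-end training. For ResNets and transformers with one linear layer per MLP block, they showed that the optimal loss converges to that of the UFM as the depth grows. Their ResNet construction moves one sample at a time. It bounds the loss gap by $O(\log^2L/L)$, with a constant that depends on the sample size, the width and a margin. They give no lower bound, and they ask for sharper rates and for the evolution of collapse across layers.

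We answer both questions for blocks whose biases are regularized or absent (see Remark 3.4). Our contributions are as follows.

- For ResNets, we find the first two terms of the loss gap. Both are universal, and the squared logarithm is necessary. The NC1 and NC3 metrics are $\Theta(\log L/L)$ (Theorem 4.4).
- We describe the hidden layers of all optimal ResNets. A typical block expands the direction that carries the labels and contracts the direction that carries the within-class variability. The class means are asymptotically collinear in all but $o(L)$ layers (Theorem 4.5).
- For transformers, we find the first two terms in sequence classification and the exact order in next-token prediction. The total strength of attention in an optimal classifier is $\Theta(\log L/L)$ (Theorem 4.6).

The main tool for ResNets is the cross-ratio of four features. LayerNorm rescales distances by factors that are hard to track, but these factors cancel in the cross-ratio.

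## 2 Related work

**Unconstrained features.** NC is optimal in the UFM with penalized [3] or normalized [4] features. Deep versions of the model can prefer solutions of lower rank [12, 13]. Beyond the UFM, end-to-end guarantees exist for networks with deep linear heads [6] and for the architectures of [5]. We know of no earlier lower bound on the rate in [5].

**Collapse across layers.** He and Su [8] observed that within-class variability decays geometrically from layer to layer. Such laws have been derived for linear networks [9, 10]. Wang, Gai and Zhang [11] conjectured that NC1 and NC2 both improve progressively in ResNets, and proved this under assumptions that include straight-line feature paths.

**Cost of residual networks.** The closest precedent for the form of our expansion is Boix-Adserà [7]. For ResNets without normalization, he showed that a large rescaling costs a squared logarithm. Our constructions borrow his layout: a long scaling phase between two short nonlinear phases. The short phases use ReLU shears, as in the control of neural ODEs [14]. Cross-ratios are classical invariants of identical coupled oscillators [15]. Weight decay on factorized attention is known to act as a nuclear-norm penalty [16].

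## 3 Preliminaries

**Notation.** There are $K\ge2$ classes with $n$ samples each, $N=Kn$, and sample $i$ has label $k(i)$. The width is $d\ge\max(4,K+1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\sigma$ for the ReLU. Constants $c,C>0$ and implied constants do not depend on $L$. Set
$$\varepsilon_L=\frac{\log L}{L},\qquad \Lambda=\log(1/\varepsilon_L)=\log L-\log\log L .$$

**ResNets and transformers.** Let $P$ project $\mathbb R^d$ onto $\mathbf 1^\perp$, let $\mathbb S$ be the unit sphere of $\mathbf 1^\perp$, and put $\pi(z)=Pz/|Pz|$. LayerNorm is $\sqrt d\,\pi$, and we admit only parameters for which it is defined on the training set. After dividing all features by $\sqrt d$, a residual block becomes
$$F_{W,b}(x)=\pi\big(x+\sigma(Wx+\beta b)\big),\qquad \beta=d^{-1/2}.$$
We also allow $\beta=0$, which gives bias-free blocks. Up to indexing, the next two models are RN1 and T21 of [5], with a bias-free classifier.

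**Definition 3.1.** The ResNet maps an input $\xi_i\in\mathbb R^{d_0}$ to $x_i^1=\pi(W_0\xi_i+b_0)$ and then to $x_i^{l+1}=F_{W_l,b_l}(x_i^l)$ for $1\le l\le L$.

**Definition 3.2.** The transformer reads $T$ tokens from a vocabulary of size $V$. It adds learned token and position embeddings and applies $\pi$. Block $l$ first replaces the state $x_s$ at position $s$ by
$$\pi\Big(x_s+W_{O,l}W_{V,l}\sum_{s'\le s}A_{s's}x_{s'}\Big),$$
where $A$ holds the causal softmax weights given by the key and query matrices. It then applies $F_{W_l,b_l}$ at every position.

**Loss gap and collapse metrics.** Let $h_i\in\mathbb S$ be the final feature of sample $i$. Its logits are $\sqrt d\,W_{\rm out}h_i$, and together they form a matrix $Z$. The loss $\mathcal L(Z)$ is the average cross entropy (CE) or the mean squared error $\frac1{2N}\|Z-Y\|^2$ (MSE), with one-hot labels $Y$.

**Definition 3.3.** The UFM minimizes $\mathcal L(Z)+\frac\lambda2\|W_{\rm out}\|^2$ over $W_{\rm out}$ and $h_i\in\mathbb S$, for a fixed $\lambda>0$. Let $\eta$ be the excess of this objective over its minimum. The *gap* of a network $\theta$ is
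$$G(\theta)=\eta+\frac\lambda2\,\|\text{all parameters of the }L\text{ blocks}\|^2,\qquad G_L=\inf_\theta G(\theta).$$
A sequence $\theta_L$ is *optimal* if $G(\theta_L)\le G_L+O(\varepsilon_L)$.

As in [5], the embedding is not penalized, so the infimum need not be attained. Every sequence of global minimizers is optimal.

**Remark 3.4.** The objective in [5] also exempts the block biases from weight decay. Our upper bounds hold for that objective too, but our lower bounds need the biases to be penalized or absent. Indeed, a block with $W=0$ and $P\sigma(\beta b)=x-2y$ merges $x$ and $y$; compare [17].

Let $\mu_k^l$ be the class means in layer $l$. The usual covariances can be written as
$$\Sigma_W^l=\frac1{2nN}\sum_{k(i)=k(j)}(x_i^l-x_j^l)^{\otimes2},\qquad \Sigma_B^l=\frac1{2K^2}\sum_{k,k'}(\mu_k^l-\mu_{k'}^l)^{\otimes2},$$
where $z^{\otimes 2}=zz^T$. Put $\widehat\Sigma=\Sigma/\operatorname{tr}\Sigma$, with $\widehat 0=0$. Let $w_k$ be the rows of $\sqrt d\,W_{\rm out}$. In the last layer, $\mathrm{NC1}=\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$ and $\mathrm{NC3}=1-\frac1N\sum_i\cos(h_i,w_{k(i)})$.

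## 4 Main results

### 4.1 Quadratic growth in the unconstrained features model

Let $Q=I_K-\mathbf 1\mathbf 1^T/K$ for CE and $Q=I_K$ for MSE. An *optimal frame* is a family $h_1^*,\dots,h_K^*\in\mathbb S$ with Gram matrix $Q/Q_{11}$. We need a quantitative form of the known optimality of such frames [4, 5].

**Lemma 4.1.** There is $\nu>0$ with the following properties.

1. If $w_k=\nu h_k^*$ for an optimal frame, then $\eta\le C\sum_i|h_i-h^*_{k(i)}|^2$.
2. Always $\eta\ge c\sum_i|w_{k(i)}-\nu h_i|^2$. In particular, $\eta\ge c\operatorname{tr}\Sigma_W$.
3. If $\eta$ is small enough, features with different labels are at distance at least $c$.

Complete proofs of all statements are in Appendix A.

### 4.2 Deep ResNets pay a universal price for collapse

If the inputs are affinely independent, the embedding alone collapses them and $G_L=0$. We therefore need a condition that leaves some work to the blocks.

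For linearly independent affine functions $\phi_1,\phi_2$ on $\mathbb R^{d_0}$, define a graph $\mathcal G(\phi_1,\phi_2)$ on the classes. Two classes are adjacent if, in one of the half-spaces $\{\phi_1>0\}$ and $\{\phi_1<0\}$, each of them has two samples with different values of $\phi_2/\phi_1$.

**Assumption 4.2.** The inputs are distinct and affinely span $\mathbb R^{d_0}$ (otherwise, restrict to their affine hull). We use one of two further conditions.

- **(A1)** Every graph $\mathcal G(\phi_1,\phi_2)$ has an edge.
- **(A2)** Every graph $\mathcal G(\phi_1,\phi_2)$ is connected.

**Proposition 4.3.** If $(K-2)(n-2)\ge2d_0$, then (A1) holds for Lebesgue-almost all inputs. If the samples are drawn independently from class densities that are bounded below on a common ball, then (A2) holds with probability tending to one as $n\to\infty$.

**Theorem 4.4.** For the ResNet under (A1), with CE or MSE loss,
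$$G_L=\frac{\lambda}{16}\,\frac{\Lambda^2}{L}+O\Big(\frac{\log L}{L}\Big).$$
Along every optimal sequence, $\eta$, $\mathrm{NC1}$ and $\mathrm{NC3}$ are all $\Theta(\log L/L)$.

The data thus enter only at the third order. Moreover, almost all of the gap is weight decay, so NC1 is smaller than the gap by a factor of order $\log L$.

*Proof sketch.* Take samples $i,i'$ of one class and $j,j'$ of another, and consider the cross-ratio
$$\chi=\frac{|x_i-x_{i'}|\,|x_j-x_{j'}|}{|x_i-x_j|\,|x_{i'}-x_{j'}|}.\tag{1}$$
For every embedding, some such ratio starts above a constant. It ends below $C\zeta$, where $\zeta=\operatorname{tr}\Sigma_W$. To first order, a block changes $\log\chi$ by at most $\sqrt8\,\|W_l\|$, whatever its activation pattern. The gap is therefore at least $c\zeta+\frac{\lambda}{16L}(\log(1/\zeta)-C)^2$, which is smallest at $\zeta\asymp\varepsilon_L$.

For the upper bound, we embed the data in a tiny cap and write the label along a direction $v$. We then expand $v$ while contracting the within-class direction. ∎

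### 4.3 Optimal ResNets squeeze the data in a plane

**Theorem 4.5.** Assume (A2). Every optimal sequence of ResNets has the following properties.

1. If $l/L\to t\in(0,1]$, then
$$\operatorname{tr}\Sigma_B^l=L^{-(1-t)/2+o(1)},\qquad \operatorname{tr}\Sigma_W^l=L^{-(1+t)/2+o(1)}.$$
2. There are unit vectors $u_l,v_l$ such that
$$\frac1L\sum_{l=1}^L\Big(\|\widehat\Sigma_B^l-v_lv_l^T\|^2+\|\widehat\Sigma_W^l-u_lu_l^T\|^2+(u_l^Tv_l)^2\Big)\to0.$$
3. With $a=\frac{\log L}{4L}$,
$$\frac1L\sum_{l=1}^L\Big(\big\|W_l/a-\big(\widehat\Sigma_B^l-\widehat\Sigma_W^l\big)\big\|^2+|b_l/a|^2\Big)\to0.$$

The proof examines the cases of near-equality in the cross-ratio bound. We point out three consequences.

**NC1 is progressive.** At relative depth $t$, the ratio of the two traces is $L^{-t+o(1)}$, in agreement with [8]. Half of this exponent comes from contracting the classes and half from separating them.

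**NC2 is not.** For an ETF, $\widehat\Sigma_B$ has $K-1$ equal nonzero eigenvalues. Here it is close to rank one in all but $o(L)$ layers. For $K\ge3$, no constant fraction of the final layers is therefore collapsed, a possibility raised in [5]. In most layers, the distance to the ETF used in [11] approaches its largest possible value.

**Self-duality in hidden layers.** Part 3 is a residual counterpart of NC3: the weights of a block are determined by the class statistics of its input.

### 4.4 Deep transformers amplify vanishing attention

Define
$$\rho=(1-1/d)(1+\beta^2),\qquad \kappa=\sqrt{1+\rho},\qquad \Gamma=\sum_l\|W_{O,l}W_{V,l}\|_{\rm op}.$$
Thus $\kappa^2=2-d^{-2}$ with biases and $\kappa^2=2-d^{-1}$ without them.

**Theorem 4.6.** Consider the transformer with CE or MSE loss.

1. Suppose the samples are distinct sequences that end in a common token, and the feature is read at that token. Then
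$$G_L=\frac{\lambda}{2\kappa^2}\,\frac{\Lambda^2}{L}+O\Big(\frac{\log L}{L}\Big).$$
Along every optimal sequence, $\Gamma=\Theta(\log L/L)$. At relative depth $t\in(0,1]$, samples with different labels are at distance $L^{-(1-t)+o(1)}$.
2. Suppose every position is a sample and labels are determined by contexts. Suppose also that two contexts with the same length and last token have different labels. Then the lower bound of part 1 holds, and $G_L=\Theta(\log^2L/L)$.

The constant is about four times that of ResNets, and it has a different origin. Attention is needed to tell the contexts apart, but its cost is linear in $\Gamma$. An optimal network uses very little of it and lets the MLP blocks amplify the signal by $1/\Gamma$. In the squared amplification rate $\kappa^2=1+\rho$, the term $1$ comes from the linear map and $\rho$ from LayerNorm.

## 5 Conclusion

With weight decay on the whole block, the price of neural collapse has two universal leading terms, and optimal ResNets share one hidden structure. The results are asymptotic for fixed data and width, and they do not address what gradient descent finds. The coefficient of $\log L/L$, the leading constant in next-token prediction, and transformers with a merged value-output matrix remain open.

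## A Deferred proofs

Throughout, $\alpha_l^2=\|W_l\|^2+|b_l|^2$ and $R=\sum_{l=1}^L\alpha_l^2$. A *gate* is a diagonal matrix with entries in $[0,1]$. We often use $|\pi(z+e)-\pi(z)|\le2|e|/|z|$ for $z\in\mathbf 1^\perp$.

### A.1 Proofs of Lemma 4.1 and Proposition 4.3

*Proof of Lemma 4.1.* Let $Z^*$ be the logits at $w_k=\nu h_k^*$ and $h_i=h^*_{k(i)}$. The columns of $-\nabla\mathcal L(Z^*)$ are $g(\nu)Qe_{k(i)}$, where
$$g(\nu)=\frac{1-\nu}{N}\ \text{ for MSE},\qquad g(\nu)=\frac{K}{N(K-1+e^{\nu K/(K-1)})}\ \text{ for CE}.$$
Since $g$ is decreasing and $g(0)>0$, some $\nu>0$ solves $ng(\nu)=\lambda\nu/d$.

Let $\bar w_k$ be the rows of $\sqrt d\,QW_{\rm out}$, and put
$$\mathcal B(Z)=\mathcal L(Z)-\mathcal L(Z^*)-\langle\nabla\mathcal L(Z^*),Z-Z^*\rangle\ge0.$$
Expanding the squares shows that the UFM objective differs by a constant from
$$\mathcal B(Z)+\frac{\lambda}{2nd}\sum_i|\bar w_{k(i)}-\nu h_i|^2+\frac{\lambda}{2d}\sum_k|w_k-\bar w_k|^2 .$$
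This expression is nonnegative and vanishes at the collapsed pair, so it equals $\eta$. Parts 1 and 2 follow, using $\mathcal B(Z)\le C\|Z-Z^*\|^2$.

If $\eta\to0$, the classifier stays bounded, and every limit point has $\mathcal B(Z)=0$. Strict convexity on the range of $Q$ gives $QZ=Z^*$. Columns of $Z^*$ with different labels differ, which proves part 3. ∎

*Proof of Proposition 4.3.* Gram–Schmidt on the coefficient vectors of $(\phi_1,\phi_2)$ does not change the graph. Orthonormal pairs form a manifold of dimension $2d_0-1$.

If the graph has no edge, then in each half-space $\phi_2/\phi_1$ varies on at most one class. Hence each of $K-2$ classes lies in a set
$$\{\phi_1=0\}\cup\{\phi_2=c_k\phi_1\}\cup\{\phi_2=c_k'\phi_1\}.$$
Such datasets form a semialgebraic set of dimension at most $Nd_0-(K-2)n+2(K-2)+2d_0-1<Nd_0$.

For the second claim, one of the two half-spaces contains at least half of the ball. By the uniform law of large numbers over half-spaces, with probability tending to one every such half-space contains more than $d_0$ samples of each class. Almost surely these samples do not lie on a hyperplane, so all the graphs are complete. ∎

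### A.2 Tools for the lower bounds

For a block $F=F_{W,b}$, put $f(x)=\sigma(Wx+\beta b)$, $r(x)=x^Tf(x)$ and $\alpha^2=\|W\|^2+|b|^2$. On $\mathbb S$ we have $|f|\le2\alpha$, the map $f$ is $\alpha$-Lipschitz, and $r$ is $3\alpha$-Lipschitz. Each pair $x\ne y$ has a direction $w=(x-y)/|x-y|$ and a gate $D$ with $f(x)-f(y)=DW(x-y)$.

**Lemma A.1.** For small $\alpha$, uniformly over $x\neq y$ in $\mathbb S$,
$$\log\frac{|F(x)-F(y)|}{|x-y|}=w^TDWw-\frac{r(x)+r(y)}2+O(\alpha^2).$$

*Proof.* Put $z_x=x+Pf(x)$ and $\Delta=|x-y|$. Then
$$|z_x||z_y|\,|F(x)-F(y)|^2=|z_x-z_y|^2-(|z_x|-|z_y|)^2 .$$
Here $|z_x-z_y|^2=\Delta^2(1+2w^TDWw+O(\alpha^2))$. The function $|z_x|^2=1+2r(x)+|Pf(x)|^2$ is $O(\alpha)$-Lipschitz, so the subtracted term is $O(\alpha^2\Delta^2)$. Now take logarithms. ∎

**Lemma A.2.** For unit vectors $u,v$ and gates $D,D'$, we have $\|Dvv^T-D'uu^T\|^2\le2$. Equality forces $u^Tv=0$, $Dv=v$ and $D'u=u$.

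*Proof.* Put $s=u^Tv$, $e=v-Dv$ and $e'=u-D'u$. Then $|Dv|^2\le1-|e|^2$ and $|D'u|^2\le1-|e'|^2$. Also $(Dv)^TD'u=s-e^Tu-(Dv)^Te'$. The squared norm equals $|Dv|^2+|D'u|^2-2s(Dv)^TD'u$, so it is at most
$$2-(|e|-|s|)^2-(|e'|-|s|)^2-2|s||e'|(1-|Dv|).$$
Equality requires $|e|=|e'|=|s|$. If this common value were positive, then $|Dv|<1$ and the last term would not vanish. ∎

**Lemma A.3.** There is $c>0$ such that every embedding that separates samples with different labels admits a graph on the classes with two properties. The graph has an edge under (A1) and is connected under (A2). Each edge carries samples $i,i'$ of one of its classes and $j,j'$ of the other whose cross-ratio (1) in layer $1$ is at least $c$.

*Proof.* Write $z_i=(\xi_i,1)$, and view affine functions as linear functions of $z_i$. For an orthonormal pair $(\phi_1,\phi_2)$, each edge of $\mathcal G(\phi_1,\phi_2)$ is witnessed by four samples on which $\phi_1$ has one sign. The four values $|\phi_1|$ are positive, and so are
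$$|\phi_1(z_i)\phi_2(z_{i'})-\phi_1(z_{i'})\phi_2(z_i)|$$
and its analogue for $j,j'$. The same witnesses work near $(\phi_1,\phi_2)$. By compactness, there is $c_0>0$ such that, for every pair, the edges with all six quantities at least $c_0$ still form a graph with the required property.

Rescale $E=P[W_0,b_0]$ to have top singular values $1\ge s_2$, and let $\phi_1,\phi_2$ be the corresponding right singular vectors. The four features of an edge lie within $Cs_2$ of the same point, namely the top left singular vector up to sign. Thus $s_2>0$, and the denominator of (1) is at most $Cs_2^2$. On the other hand,
$$|x_i^1-x_{i'}^1|\ge\frac{|Ez_i\wedge Ez_{i'}|}{|Ez_i||Ez_{i'}|}\ge\frac{s_2c_0}{|z_i||z_{i'}|},$$
and likewise for $j,j'$. ∎

**Lemma A.4.** Fix $A>0$. Suppose that $\zeta>0$, $G\ge c\zeta+\frac\lambda2R$ and $\sqrt{ALR}\ge\log(1/\zeta)-C$. Then
$$G\ge\frac{\lambda\Lambda^2}{2AL}-O(\varepsilon_L).$$
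If also $G\le\frac{\lambda\Lambda^2}{2AL}+O(\varepsilon_L)$, then $\zeta=\Theta(\varepsilon_L)$ and $G-\frac\lambda2R=O(\varepsilon_L)$.

*Proof.* Write $\zeta=\varepsilon_Le^y$. By convexity, $ALR\ge(\Lambda-y-C)_+^2\ge\Lambda^2-2\Lambda(y+C)$. Hence
$$G-\frac{\lambda\Lambda^2}{2AL}\ge\varepsilon_L\Big(ce^y-\frac{\lambda\Lambda}{A\log L}(y+C)\Big).$$
Uniformly in large $L$, the bracket is bounded below and tends to infinity as $|y|\to\infty$. This proves the lower bound. Under the additional hypothesis it gives $y=O(1)$, and the bound on $R$ then gives the last claim. ∎

### A.3 Tools for the upper bounds

A block with $b=0$ acts on rays of $\mathbf 1^\perp$ by $z\mapsto z+P\sigma(Wz)$. For orthogonal $w,g\in\mathbf 1^\perp$, call $z\mapsto z+\sigma(g^Tz)w$ a *shear*. It is positively homogeneous and bi-Lipschitz.

A shear is computed exactly by $M$ blocks with
$$W=M^{-1}(w+|w|\mathbf 1)g^T,$$
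because $w+|w|\mathbf 1\ge0$ and $g^Tz$ does not change. We take $M=\lceil L/\log L\rceil$. A shear with bounded $w,g$ then adds $O(\varepsilon_L)$ to $R$.

Fix orthonormal $m,u,v\in\mathbf 1^\perp$, and write $[p,q]=\pi(m+pu+qv)$. We use three operations.

**Writing.** Let $p_1,\dots,p_N$ be fixed and distinct, let the $q_i$ be bounded, and let $0<\delta\le1$. Then $N$ bounded shears add $\delta q_i$ to the second coordinate of the point with first coordinate $\delta p_i$.

Indeed, sort the $p_i$ and put $p_0=p_1-1$. The matrix $(\sigma(p_i-p_{j-1}))_{i,j}$ is triangular and invertible. We can therefore use $g=u-\delta p_{j-1}m$ and take $w$ to be bounded multiples of $v$.

**Scaling.** If $|p|+|q|\le\vartheta$ and $|a_1|,|a_2|\le a$, then
$$W=a_1uu^T+a_2vv^T+a\vartheta\,\mathbf 1m^T$$
has nonnegative preactivations at $[p,q]$. It maps this point to $[(1+a_1)p,(1+a_2)q]$, and $\|W\|^2=a_1^2+a_2^2+a^2\vartheta^2d$.

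**Unfolding.** A fixed composition of shears maps the points $[0,k/K]$, $1\le k\le K$, to an optimal frame.

To see this, suppose that $z_1,\dots,z_K$ have pairwise non-parallel projections on a plane. The functions $g\mapsto\sigma(g^Tz_k)$ on that plane have kinks on different lines, so they are linearly independent. They are also independent if $K=2$ and the projections are nonzero and opposite. Shears with $g$ in the plane can therefore set all components orthogonal to it arbitrarily.

Rotate an optimal frame generically, so that $u^Th_k^*\ne0$ and its projections on $\operatorname{span}(m,u)$ are of this kind. Put $y_k=h_k^*/|u^Th_k^*|$ and start from $m+(k/K)v$.

1. Using $\operatorname{span}(m,v)$, set the $u$-components to $u^Ty_k=\pm1$.
2. Using $\operatorname{span}(u,v)$, where the projections are now $(\pm1,k/K)$, set the $m$-components to $m^Ty_k$.
3. Using $\operatorname{span}(m,u)$, set all other components to those of $y_k$.

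### A.4 Proof of Theorem 4.4

*Upper bound.* Reserve blocks for one writing and one unfolding. This leaves $J=L-O(L/\log L)$ blocks. Put $a=\Lambda/(4J)$ and $\delta=(1+a)^{-J}$.

Choose a linear functional with distinct values $p_i$ on the inputs. Embed sample $i$ at $[\delta p_i,0]$, and write to obtain $[\delta p_i,\delta k(i)/K]$. Apply $J$ scaling blocks with $a_2=-a_1=a$ and $\vartheta_j=C\delta(1+a)^j$. Their squared norms sum to $2a^2J+O(a)$.

Sample $i$ now has second coordinate $k(i)/K$ and first coordinate
$$p_i\Big(\frac{1-a}{1+a}\Big)^J=O(e^{-2aJ})=O(\sqrt{\varepsilon_L}).$$
Unfolding is Lipschitz, so Lemma 4.1 gives $\eta=O(\varepsilon_L)$. Altogether,
$$G\le\lambda a^2J+O(\varepsilon_L)=\frac{\lambda\Lambda^2}{16L}+O(\varepsilon_L).$$

*Lower bound.* Take an optimal sequence. By the upper bound, $\eta$ and $R$ tend to zero. Thus Lemma A.1 applies to every block. By Lemma 4.1, samples with different labels end at distance at least $c$, so they are distinct in every layer.

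Take four samples from Lemma A.3. In layer $l$, let $v,D$ be the direction and gate of $(x_i,x_j)$, and let $u,D'$ be those of $(x_i,x_{i'})$. Put $B_l=Dvv^T-D'uu^T$. Define $B_l'$ in the same way from $(x_{i'},x_{j'})$ and $(x_j,x_{j'})$.

Each sample occurs once in the numerator of (1) and once in the denominator. The terms $r$ of Lemma A.1 therefore cancel:
$$\log\chi^l-\log\chi^{l+1}=\langle W_l,B_l+B_l'\rangle+O(\alpha_l^2).$$
Let $\zeta=\operatorname{tr}\Sigma_W^{L+1}$. Since $\chi^1\ge c$ and $\chi^{L+1}\le C\zeta$, we get $\zeta>0$. By Lemma A.2,
$$\log(1/\zeta)-C\le\sum_l\langle W_l,B_l+B_l'\rangle\le\sqrt8\sum_l\alpha_l\le\sqrt{8LR}.\tag{2}$$
As $\eta\ge c\zeta$, Lemma A.4 with $A=8$ gives the expansion. It also gives $\zeta=\Theta(\varepsilon_L)$ and $\eta=\Theta(\varepsilon_L)$.

In the last layer $\operatorname{tr}\Sigma_B=\Theta(1)$, which settles NC1. Finally,
$$\mathrm{NC3}=\frac1{2N}\sum_i\Big|h_i-\frac{w_{k(i)}}{|w_{k(i)}|}\Big|^2$$
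is at least $\zeta/2$, and at most $C\eta$ by Lemma 4.1. ∎

### A.5 Proof of Theorem 4.5

Let $a=\log L/(4L)$, $U_l=W_l/a$ and $t=l/L$. For quantities indexed by layers, write $X\approx X'$ if $\frac1L\sum_l\|X_l-X_l'\|^2\to0$. This implies $a\sum_l\|X_l-X_l'\|=o(\log L)$. The relation is preserved by Lipschitz maps and by multiplication with bounded quantities.

We also use a compactness fact. Let $\Phi\ge0$ and $\Xi$ be continuous on a compact set, with $\Xi=0$ wherever $\Phi=0$. Then for each $\tau>0$ there is $C_\tau$ such that
$$\|\Xi\|^2\le\tau+C_\tau\Phi.\tag{3}$$

*Step 1: the weights.* Fix an edge from Lemma A.3, and keep the notation of (2). Theorem 4.4 gives $R\le(2+o(1))a^2L$. By (2), the layer average of $\langle U,B+B'\rangle$ is at least $4-o(1)$. Expanding the squares shows that
$$\|U-B\|^2+\|U-B'\|^2+(2-\|B\|^2)+(2-\|B'\|^2)+2|b/a|^2$$
has layer average $o(1)$. All its terms are nonnegative. Lemma A.2 and (3) now yield
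$$b/a\approx0,\quad u^Tv\approx0,\quad Dv\approx v,\quad D'u\approx u,\quad U\approx S:=vv^T-uu^T.\tag{4}$$
Note that $\|S\|_{\rm op}\le1$.

*Step 2: the normalization terms vanish.* Write $x_j=x_i-\delta v$ and $x_{i'}=x_i-\delta'u$. These are unit vectors, so $v^Tx_i=\delta/2$ and $u^Tx_i=\delta'/2$. Put $g=(\delta v+\delta'u)/2$. By (4), $Ux_{i'}\approx g$ and $Ux_j\approx-g$. Hence
$$\big(f(x_{i'})-f(x_j)\big)/a\approx\sigma(g)-\sigma(-g)=g.$$
The same quantity equals $\delta DUv-\delta'D'Uu\approx2g$. Thus $g\approx0$, so $r(x_{i'})/a\approx0$ and $r(x_j)/a\approx0$. Every class lies on an edge, so every class has a sample $i_0$ with $r(x_{i_0})/a\approx0$.

*Step 3: distances within a class.* Let $\Delta_l$ be the distance from $i_0$ to another sample of its class. By Lemma A.1, it is either always zero or always positive. In the latter case,
$$|\log\Delta_{l+1}-\log\Delta_l|\le a+a\|U_l-S_l\|+|r(x^l_{i_0})|+\tfrac32\alpha_l\Delta_l+O(\alpha_l^2).$$
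We have $\sum_l\alpha_l=O(\log L)$ and $\Delta_{L+1}\le L^{-1/2+o(1)}$.

Suppose $\Delta_{l'}\le L^{-1/5}$ for all $l'>l$. Then $\Delta_l\le2L^{-1/5}$, and summing the inequality gives
$$\Delta_l\le L^{-(1+t)/4+o(1)},\tag{5}$$
uniformly in $l$. This is below $L^{-1/5}$, so (5) holds in all layers by backward induction.

Since $r$ is $3\alpha_l$-Lipschitz, $r/a\approx0$ for every sample. Any pair of distinct features, with its own distance $\Delta$, direction $w$ and gate $D$, therefore satisfies
$$\log\Delta_{l+1}-\log\Delta_l=a\,w^TDSw+e_l,\qquad \sum_l|e_l|=o(\log L),\qquad|w^TDSw|\le1.\tag{6}$$
By (4), $S$ may be taken from any edge.

*Step 4: the traces.* For the pair $(i,j)$ of an edge, (4) gives $w^TDSw\approx1$. Its final distance is $\Theta(1)$, so
$$\Delta_l=L^{-(1-t)/4+o(1)}\tag{7}$$
uniformly in $l$. By connectivity and (5), this bounds all distances from above. Summing (6) backward from the last layer gives the matching lower bound whenever the labels differ. Thus (7) holds for every such pair.

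Since $\chi^1\ge c$, some pair with equal labels starts at distance at least $L^{-1/4-o(1)}$. Summing (6) forward shows that this pair attains (5). Hence $\operatorname{tr}\Sigma_W^l=L^{-(1+t)/2+o(1)}$ uniformly in $l$.

For $t\ge t_0>0$, the distances (5) are negligible compared with (7). The class means then satisfy (7) as well, which proves part 1.

*Step 5: the covariances.* If $w^TDSw=\pm1$, then $|Dw|=1$, so $Dw=w$ and $w^TSw=\pm1$. This forces $ww^T=vv^T$ for the plus sign and $ww^T=uu^T$ for the minus sign.

For a pair with different labels, (6) and (7) show that $1-w^TDSw$ has layer average $o(1)$. By (3), $ww^T\approx vv^T$. For $t\ge t_0$, the matrix $\widehat\Sigma_B$ is within $o(1)$ of a convex combination of these projectors. Since $t_0$ is arbitrary, $\widehat\Sigma_B\approx vv^T$.

Give the pairs with equal labels probability weights $\varpi\propto\Delta_l^2$. Then $\widehat\Sigma_W=\sum\varpi\,ww^T$ and
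$$\log\frac{\operatorname{tr}\Sigma_W^{l+1}}{\operatorname{tr}\Sigma_W^l}=2\sum\varpi\log\frac{\Delta_{l+1}}{\Delta_l}+O(\alpha_l^2).$$
By Step 4, the left side sums to $-(2+o(1))aL$. By (6), $\sum\varpi\,(1+w^TDSw)$ has layer average $o(1)$, and (3) gives $\widehat\Sigma_W\approx uu^T$. Together with (4), this proves parts 2 and 3. ∎

### A.6 Proof of Theorem 4.6

Put $\omega=\sqrt{1-1/d}$, so that $\rho=\omega^2(1+\beta^2)\in[3/4,1)$. In both constructions, all key and query matrices vanish, so attention is uniform. Only the first block has nonzero value and output matrices. All residual updates are $o(1)$, so LayerNorm is defined at every position.

*Upper bound in part 1.* Choose $m=-Pe_1/\omega$, and let $J$ be as in Section A.4. Set
$$a=\frac{\Lambda}{\kappa^2J},\qquad\gamma=\Big(\frac{1-a\rho}{1+a}\Big)^J=\Theta(\varepsilon_L).$$

Number the tokens $0,\dots,V-1$, with $0$ the common last token. Embed token $\tau$ as $\tau u$ and position $s$ as $\Omega V^sm$. Take $W_{O,1}=W_{V,1}=\sqrt\gamma\,uu^T$, at cost $\lambda\gamma$.

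The last position of sequence $i$ moves to $[\gamma p_i,0]$, where $p_i=\frac1T\sum_su^Tx_s$. As $\Omega\to\infty$, the number $\Omega Tp_i$ tends to the base-$V$ expansion $\sum_s\tau_sV^{-s}$ of the sequence. A large fixed $\Omega$ therefore makes the $p_i$ distinct. Write second coordinates $q_i^0\in[0,\gamma]$, to be chosen below.

For $0\le j<J$, put $\vartheta_j=(1+a)^{j-J}$ and use the block
$$W=a\,vv^T+a\omega\,e_1m^T+a\vartheta_j\mathbf 1m^T,\qquad b=a\omega\beta\,e_1 .$$
Its squared norm is $a^2\kappa^2+O(a^2\vartheta_j)$. These norms sum to $\Lambda^2/(\kappa^2L)+O(\varepsilon_L)$.

If $|q|\le\vartheta_j$, the preactivations at $[p,q]$ are nonnegative, and the block acts by
$$(p,q)\mapsto\frac{(p,\,(1+a)q)}{1-a\rho-a\psi},\qquad\psi=\omega^2\beta^2\big(\sqrt{1+p^2+q^2}-1\big)\le\frac{p^2+q^2}8 .$$
Run this recursion from $(\gamma p_i,q^0)$ with $\psi$ truncated at $1/2$, and call the iterates $(p^j,q^j)$. The value $q^J$ is continuous in $q^0$, vanishes at $q^0=0$, and is at least $1$ at $q^0=\gamma$. Choose $q_i^0$ so that $q^J=k(i)/K$. Then
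$$0\le q^j\le\vartheta_j,\qquad|p^j|\le(1-a\rho)^{J-j}|p^J|,\qquad|p^J|\le\frac{\gamma|p_i|}{(1-a\rho-a/2)^{J}}\to0 .$$
For large $L$ the truncation is thus inactive, and the network follows the recursion.

These bounds also give $\sum_ja\psi_j=O(1)$. Therefore
$$|p^J|=O\big(\gamma(1-a\rho)^{-J}\big)=O\big(e^{-\Lambda/\kappa^2}\big)=O(\sqrt{\varepsilon_L}),$$
because $\kappa^2<2$. Unfolding gives $\eta=O(\varepsilon_L)$, which proves the upper bound.

*Upper bound in part 2.* Treat identical contexts as one sample. Embed token $\tau$ as $(\tau+1)u$ and position $s$ as $\Omega(V+1)^sm$. Take $W_{O,1}=L^{-1/2}vu^T$ and $W_{V,1}=L^{-1/2}uu^T$.

Context $i$ moves to $[p_i,q_i/L]$, with $p_i,q_i>0$ independent of $L$. The value $p_i$ determines its length and last token. For large fixed $\Omega$, the values $q_i$ distinguish contexts with equal $p_i$, by the digit argument above.

Use $\lfloor L/3\rfloor$ scaling blocks to reach $[p_i,q_i]$. Add a generic multiple of $q$ to $p$ by one shear, so that the first coordinates are distinct. Write so that the second coordinates become $k(i)/K$. Use $\lfloor L/3\rfloor$ more scaling blocks to divide the first coordinates by $L$, then unfold and set unused blocks to zero. Each scaling block has norm $O(\varepsilon_L)$, so $G=O(\log^2L/L)$.

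*Lower bound.* Along an optimal sequence, $\eta$ and $R$ tend to zero. Since $\|W_O\|^2+\|W_V\|^2\ge2\|W_OW_V\|_{\rm op}$, we have $G\ge\lambda\Gamma+\frac\lambda2R$.

In both parts, two samples with different labels start at the same point. They end at distance at least $c$, so $\Gamma>0$. Let $\Delta$ denote their current distance. Attention in block $l$ increases $\Delta$ by at most $4\|W_{O,l}W_{V,l}\|_{\rm op}$.

Now consider an MLP block acting on their states $x\ne y$. Since $f\ge0$, we have $(\mathbf 1^Tf)^2\ge|f|^2$. Hence
$$|r(x)|\le|Pf(x)|\le\omega|Wx+\beta b|.$$
With $\bar x=(x+y)/2$, this gives
$$w^TDWw-\frac{r(x)+r(y)}2\le\Big(1+\frac\Delta2\Big)|Ww|+\omega|W\bar x+\beta b|\le(1+\Delta)\kappa\alpha .$$
The last step uses Cauchy–Schwarz and Bessel's inequality for the matrix $[W,b]$. The vectors $(w,0)$ and $(\bar x,\beta)$ are orthogonal, with squared norms $1$ and at most $1+\beta^2$. By Lemma A.1, the block increases $\Delta$ by at most $\Delta(1+\Delta)(\kappa\alpha+C\alpha^2)$. This also holds when $\Delta=0$.

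The function
$$\Psi(\Delta)=\log\frac{\Delta+\Gamma}{1+\Delta+\Gamma}$$
is increasing and concave, with $\Psi'\le1/\Gamma$ and $\Psi'\le1/(\Delta(1+\Delta))$. All attention steps together therefore raise $\Psi$ by at most $4$, and MLP block $l$ raises it by at most $\kappa\alpha_l+C\alpha_l^2$. It starts below $\log\Gamma$ and ends above $-C$. Consequently,
$$\log(1/\Gamma)-C\le\kappa\sum_l\alpha_l\le\sqrt{\kappa^2LR}.\tag{8}$$
Lemma A.4 with $A=\kappa^2$ and $\zeta=\Gamma$ gives the lower bound in both parts. In part 1 it also gives $\Gamma=\Theta(\varepsilon_L)$.

Finally, in part 1 both ends of (8) are $(1+o(1))\log L$. Expanding $\sum_l(\kappa\alpha_l-\varepsilon_L)^2$ and applying Cauchy–Schwarz gives $\sum_l|\kappa\alpha_l-\varepsilon_L|=o(\log L)$. Summing the increments of $\Psi$ before and after layer $l$ yields
$$\log(\Delta_l+\Gamma)=-(1-l/L)\log L+o(\log L).$$
For $l/L\to t>0$, the term $\Gamma$ is negligible, which proves the claim on distances. ∎
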